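# How Sharp Are Adam's Tails? An Exact Three-Phase Law under Bounded Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-moment normalization is known to keep Adam's loss polylogarithmic in $1/\delta$ with probability $1-\delta$, even when the noise has only a variance. We determine the true tail. For $T$ iterations with $\beta_2=1-1/T$ and $\ell=\log(1/\delta)$, the worst-case quantile of the maximal loss has order
$$\sqrt\ell+\ell\log\bigl(1+\ell/\log^2T\bigr).$$
The tail is therefore Gaussian whenever $1/\delta$ is polynomial in $T$. It then passes through two phase transitions and ends up heavier than exponential. For the loss plus the adaptive gradient energy, we find the leading constant in each of the three phases. These constants depend on neither the noise variance nor the momentum. As a consequence, we remove every logarithm in $1/\delta$ from Adam's convergence rate and determine its dependence on the dimension. The proofs show that the worst runs are cascades of growing outliers.

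## 1 Introduction

Adam (Kingma and Ba, 2015) divides each update by a running root mean square of the stochastic gradients. A large gradient enters its own denominator, so it moves the iterate by only a bounded amount. Stochastic gradient descent (SGD) has no such protection.

Jin, Liang and Zou (2026a) turned this observation into a high-probability theory under bounded variance. Their central estimate bounds Adam's loss and adaptive gradient energy by $O(\log^6(1/\delta))$, where SGD incurs $1/\delta$. From it they derived the rate $\widetilde O(1/\sqrt{\delta T})$ for the average squared gradient. Jin et al. (2026b) lowered the exponent from $6$ to $4$.

Neither paper gives a lower bound for the central estimate. Their results show that normalization lightens the tail, but they do not identify the resulting tail or the noise sequences that produce it. We address the following question:

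> *What tail does second-moment normalization produce from a variance bound alone, and what does that tail imply for the comparison with SGD?*

A natural guess is $\log(1/\delta)$, because the usual pathwise estimate is logarithmic in the total squared noise. This guess is too large at ordinary confidence levels and too small at extreme ones.

**Table 1.** *Bounds for Adam with $\beta_2=1-1/T$ under bounded variance, with $\ell=\log(1/\delta)$.*

| Paper | Loss plus adaptive gradient energy | Average squared gradient |
|---|---|---|
| Jin et al. (2026a) | $O(\ell^6)$ | $O(\ell^6/\sqrt{\delta T})$ for fixed $d$ |
| Jin et al. (2026b) | $O(\ell^4)$ | $\widetilde O(d/\sqrt{\delta T}+d^2/T)$ |
| This paper | $\Theta\bigl(\sqrt\ell+\ell\log(1+\ell/\log^2T)\bigr)$ | $\Theta\bigl(\sqrt{d/(\delta T)}\bigr)$ |

The earlier bounds hold for $T\ge10$ and a sufficiently small step-size constant. Ours hold for every step-size constant once $T$ is large. The last entry uses the best such constant.

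### 1.1 Main Contributions

(1) **Exact Tails for Adam.** Theorem 1 determines the worst-case quantile of the loss plus the adaptive gradient energy, including its leading constant in each of three phases. For polynomially small $\delta$, the correct power of $\log(1/\delta)$ is $1/2$. The constants are attained on a quadratic with symmetric i.i.d. noise.

(2) **Optimal Convergence Rate.** Theorem 2 bounds the average squared gradient in $L^2$ at rate $T^{-1/2}$, although the noise has only two moments. This gives the confidence dependence $\delta^{-1/2}$ with no logarithm. A lower bound matches the dependence on the dimension, step size, smoothness and initial gap. In fixed dimension, a single tuning of Adam attains the rate that constant-step SGD attains only when retuned for each $\delta$.

(3) **Analysis: A Budget for Outliers.** We charge each noise vector a logarithmic price, whose total is at most about $\ell$ with probability $1-\delta$. The price rises with Adam's denominator. It rises further when the outlier arrives while the true gradient is large. Two deterministic inequalities then bound the damage that this budget can buy.

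### 1.2 Related Work

**Confidence Bounds for Adam.** The closest works are Jin et al. (2026a,b). We use their algorithm, energy functional and stopping-time localization. The second paper proves an $\Omega(1/\sqrt{\delta T})$ stationarity bound for $d=1$ and $\beta_1=0$, and our Theorem 2(ii) extends its construction. Earlier polynomial lower bounds in $1/\delta$ appear in Sadiev et al. (2023) for SGD and in Chezhegov et al. (2024) for Adam and AdaGrad.

Attia and Koren (2023) control the loss of AdaGrad-Norm under light-tailed noise. Kim (2026) studies the slowdown caused by second-moment memory. The preprint arXiv:2612.33258 studies rates for $\beta_2=1-1/T$ under heavier tails.

**Self-Normalized Sums.** The classical theory divides a whole sum by one normalizer (Shao, 1997; de la Peña et al., 2004). Adam normalizes each term on arrival, so later outliers cannot shrink displacements already made. The standard logarithmic estimate for such sums (Ward et al., 2020; Défossez et al., 2022) does not give their true tail, as Proposition 1 shows.

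**Several Large Jumps.** For clipped SGD, Wang, Oh and Rhee (2022) show that a large excursion needs several nearby jumps, each costing a power of the step size. Our second phase has this mechanism. The first and third phases come from the growth of Adam's denominator.

Our proofs also use truncation with a Bernstein-type inequality, as in Gorbunov et al. (2020), and logarithmic product bounds in the spirit of Catoni (2012).

## 2 Preliminaries

We minimize $f:\mathbb R^d\to\mathbb R$ using stochastic gradients $g_t=\nabla f(x_t)+\xi_t$, adapted to a filtration $(\mathscr F_t)$. We write $\nabla_t=\nabla f(x_t)$ and $f^*=\inf f$. A second subscript denotes a coordinate.

### 2.1 Adaptive Moment Estimation (Adam)

**Algorithm 1 (Adam).** Fix $\eta>0$, $\beta_1\in[0,1)$ and $v,\epsilon\ge0$ with $\nu:=v+\epsilon^2>0$. Set $\beta_2=1-1/T$, $m_0=0$ and $v_0=v\mathbf 1$. For $t=1,\dots,T$, compute coordinatewise
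$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,& v_t&=\beta_2v_{t-1}+(1-\beta_2)\,g_t\odot g_t,\\
\gamma_t&=\frac{\eta}{\sqrt T}(\sqrt{v_t}+\epsilon)^{-1},& x_{t+1}&=x_t-\gamma_t\odot m_t .
\end{aligned}
$$
The same formula defines $\gamma_0$.

The *maximal loss*, *adaptive gradient energy* and *total energy* are
$$
M_T=\max_{t\le T+1}f(x_t)-f^*,\qquad
\mathcal E_t=\sum_{s\le t}\sum_{i=1}^d\gamma_{s,i}\nabla_{s,i}^2,\qquad
W_t=\max_{0\le s\le t}\{f(x_{s+1})-f^*+\mathcal E_s\}.
$$
Preconditioned gradient flow conserves the sum of the loss and the dissipated energy. The growth of $W_t$ thus measures the energy injected by noise and discretization. Note that $W_T\ge\max\{M_T,\mathcal E_T\}$.

We also study the *adaptive stochastic-gradient energy* and the *average squared gradient*,
$$
V_T=\sum_{t=1}^T\|\gamma_t\odot g_t\|^2,\qquad Z_T=\frac1T\sum_{t=1}^T\|\nabla_t\|^2 .
$$

### 2.2 Technical Assumptions

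Fix $\Delta,L,\sigma>0$. An *instance* consists of an objective, a starting point and a noise process that satisfy the following.

**Assumption 1 (Initial gap).** $f(x_1)-f^*\le\Delta$.

**Assumption 2 (Smoothness).** $\nabla f$ is $L$-Lipschitz.

**Assumption 3 (Bounded variance).** $\mathbb E[\xi_t\mid\mathscr F_{t-1}]=0$ and $\mathbb E[\|\xi_t\|^2\mid\mathscr F_{t-1}]\le\sigma^2$ for every $t$.

The worst-case quantile of a statistic $X$ is
$$Q_\delta[X]=\sup_{\text{instances}}\ \inf\{w:\mathbb P(X>w)\le\delta\}.$$

**Asymptotic notation.** Throughout,
$$\ell=\log(1/\delta),\qquad \tau=\tfrac12\log T,\qquad \kappa=\tfrac12L\eta^2d .$$
The parameters $d,L,\Delta,\sigma,\eta,\beta_1,v,\epsilon$ are fixed. Thresholds such as $T_0$ and the constants in $O$, $\Omega$ and $\asymp$ may depend on them, but not on $T$, $\delta$ or the instance. The letter $C$ denotes a constant that depends only on $\beta_1$. We write $a\sim b$ if $a/b\to1$, and $a\ll b$ if $a/b\to0$.

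## 3 Main Results

### 3.1 How Second-Moment Normalization Prices Outliers

We begin with an informal picture for $d=1$. Call $h\approx\log(v_t/\nu)$ the *level* of the accumulator. To move the iterate by a fixed fraction of $\eta$, a gradient must have size about $\sqrt T e^{h/2}$. The variance bound allows such a gradient with probability about $e^{-h}$ during the run. When it occurs, it raises $h$ by at least a constant.

Each outlier therefore makes the next one more expensive, and $k$ of them have probability $e^{-\Theta(k^2)}$. The constant in this exponent can be computed.

**Proposition 1.** *As $\ell\to\infty$ with $\ell\le T^{1/100}$,*
$$Q_\delta[V_T]\sim\eta^2d\,\sqrt{\ell}.$$

The effect on the loss depends on the timing of the outliers.

- **Isolated outliers.** The iterate settles between outliers, so their energies add. This yields $\sqrt\ell$.
- **Stacked outliers.** Each outlier arrives within about $\sqrt T$ steps of the previous one, at an extra price $\tau$. Now their displacements add, which yields $(\ell/\tau)^2$.
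- **Multiscale cascades.** Once the level exceeds $\tau$, it dominates the price. Spreading the budget over all dyadic ranges of levels between $\tau$ and $\sqrt\ell$ yields $\ell\log(\sqrt\ell/\tau)$.

### 3.2 Exact Tails of Adam

Our main theorem shows that these three mechanisms are the worst possible.

**Theorem 1.** *Let $\ell\to\infty$ with $\ell\le T^{1/100}$. Then*
$$Q_\delta[M_T]\asymp Q_\delta[W_T]\asymp\sqrt\ell+\ell\log\Bigl(1+\frac{\ell}{\log^2T}\Bigr).\tag{1}$$
*Moreover,*
$$
Q_\delta[W_T]\sim L\eta^2d\times
\begin{cases}
\dfrac12\sqrt\ell, & \ell\ll\log^{4/3}T\quad\text{(Phase I)},\\[8pt]
\dfrac{2\ell^2}{\log^2T}, & \log^{4/3}T\ll\ell\ll\log^2T\quad\text{(Phase II)},\\[8pt]
\dfrac\ell4\log\dfrac{\ell}{\log^2T}, & \ell\gg\log^2T\quad\text{(Phase III)}.
\end{cases}\tag{2}
$$
*The equivalence (2) also holds for $\mathcal E_T$ in Phases I and II, and for $M_T$ in Phases II and III.*

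Phase I contains every $\delta$ that is polynomially small in $T$. In this range the loss itself has a Gaussian tail. Phase III shows that no bound $O(\log(1/\delta))$ holds uniformly in $T$.

The right side of (2) does not involve $\sigma$, $v$, $\epsilon$ or $\beta_1$. In particular, a fixed momentum parameter leaves even the leading constant unchanged. Proposition 3 in Appendix B gives an explicit upper bound that also covers bounded $\ell$.

### 3.3 Convergence Rate of Adam

Passing from $\mathcal E_T$ to $Z_T$ multiplies the energy by the largest denominator. Bounding the two factors separately loses a power of $\ell$. We avoid this loss by proving that the energy stays light-tailed even when one noise vector is arbitrary.

**Theorem 2.**

(i) *For $T\ge T_0$, every instance satisfies*
$$
\bigl(\mathbb E Z_T^2\bigr)^{1/2}\le C\sqrt{\frac{\sigma^2+\nu}{T}}\left(\frac\Delta\eta+L\eta d\log\Bigl(e+\frac{\sigma^2}{\nu}\Bigr)\right).
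$$
*Hence $Q_\delta[Z_T]$ is at most $\delta^{-1/2}$ times the right side, for every $\delta\in(0,1)$.*

(ii) *There is $\delta_0>0$, depending on the fixed parameters, such that for $1/(\delta_0T)\le\delta\le\delta_0$,*
$$
Q_\delta[Z_T]\ge 2^{-14}\frac{\sigma}{\sqrt{\delta T}}\left(\frac\Delta\eta+L\eta d\right).
$$

When $\nu$ is comparable to $\sigma^2$, the two bounds match in $\sigma,\Delta,L,\eta,d,\delta$ and $T$. The choice $\eta=\sqrt{\Delta/(Ld)}$ then gives the rate $\sigma\sqrt{dL\Delta/(\delta T)}$. By (ii), no fixed choice of hyperparameters improves on it.

### 3.4 Advantage of Adam over SGD

The following elementary benchmark makes the comparison precise. Its lower bound uses the one-outlier example of Jin et al. (2026a).

**Proposition 2.** *Consider SGD, $x_{t+1}=x_t-\gamma g_t$, with $1/(LT)\le\gamma\le1/L$, $T\ge4$ and $\delta\le1/32$. Up to absolute constants, $Q_\delta[Z_T]$ equals*
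$$\frac{\Delta}{\gamma T}+\frac{L\gamma\sigma^2}{\delta}.$$

With a fixed step size, SGD pays $1/\delta$. With $\gamma=\sqrt{\delta\Delta/(L\sigma^2T)}$, when this value is in the stated range, it attains $\sigma\sqrt{L\Delta/(\delta T)}$. This is consistent with the formal lower bound of Jin et al. (2026a), whose admissible range of $\delta$ depends on $\gamma$.

For $\beta_2=1-1/T$, Adam's advantage is therefore uniformity in the confidence level. One tuning of Adam follows the lower envelope of the SGD quantile curves. The price is a factor $\sqrt d$, which is necessary, and there is no logarithmic price.

## 4 Proof Sketch of Theorems 1 and 2

**Step 1 (Removing Momentum and Stopping).** We assign to each gradient, on arrival, the whole displacement that it will eventually cause. This is an anticipating version of the usual momentum transformation (see Liu et al., 2020). It has no correction term, which preserves the sharp constants. We stop when the energy exceeds a small power of $T$.

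**Step 2 (Quadratic Variation).** With high probability, $\sum_t\log(1+\|\xi_t\|^2/(\sigma^2T))\le\ell+3$. A sharp deterministic inequality converts this budget into Proposition 1.

**Step 3 (Ordinary Steps).** Noise well below $\sqrt T$ contributes only $o(1)$ to the martingale term of the descent inequality.

**Step 4 (Outliers).** An outlier has a first-order effect only if it arrives while the gradient is appreciable. The energy bound makes such times scarce. A second budget, weighted by the energy increments, charges these outliers about $\max\{\tau,h\}$ each.

**Step 5 (Closing the Bound).** Taking square roots in the descent inequality gives the upper bound in Theorem 1. For Theorem 2, we tilt the probability measure by $\|\xi_s\|^2$ and apply the same bound with time $s$ exempted from the noise assumption.

## 5 Conclusion

Under a variance bound, Adam's worst-case tail has three phases, each produced by a different arrangement of growing outliers. The resulting estimates give the optimal convergence rate of Algorithm 1 and identify its advantage over SGD as uniformity in $\delta$.

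We have not determined the leading constants at the two phase boundaries, for $M_T$ in Phase I, or for $Z_T$. For $\mathcal E_T$ alone in Phase III, we have no matching lower bound. All results concern $\beta_2=1-1/T$ and the worst case over instances.

## Appendix A. Useful Lemmas

We use the standard inequality $\|\nabla f\|^2\le2L(f-f^*)$. It implies that $\sqrt{f-f^*}$ is $\sqrt{L/2}$-Lipschitz. Assume $T\ge2$, so that $\beta_2^T\ge1/4$, and define
$$
y_t=\frac{\gamma_t\odot g_t}{\eta},\qquad \bar\gamma=\frac{2\eta}{\sqrt{\nu T}},\qquad
h_{t,i}=\log\frac{v_{t,i}+\beta_2^t\epsilon^2}{\beta_2^t\nu}.
$$
Lemmas 1–4 are proved in Appendix C.

**Lemma 1.** *The following hold on every path.*

(a) *For $0\le s\le t\le T$, we have $\gamma_{t,i}\le(1+\frac{t-s}T)\gamma_{s,i}$ and $\gamma_{t,i}\le\bar\gamma$. Also $\sum_t|\gamma_{t,i}-\gamma_{t-1,i}|\le3\bar\gamma$.*

(b) *$h_{0,i}=0$, and $y_{t,i}^2\le1-e^{-(h_{t,i}-h_{t-1,i})}\le\min\{1,h_{t,i}-h_{t-1,i}\}$.*

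(c) *$g_{t,i}^2\ge\frac14\nu Te^{h_{t,i}}y_{t,i}^2$.*

(d) *$\beta_2^{t/2}\bigl(\sum_{s\le t}g_{s,i}^2\bigr)^{1/2}\le\eta/\gamma_{t,i}\le\sqrt{2\nu T}+\bigl(\sum_{s\le t}g_{s,i}^2\bigr)^{1/2}$.*

Expanding the momentum gives
$$x_t=x_1-\sum_{s<t}\Bigl((1-\beta_1)\sum_{0\le j<t-s}\beta_1^j\gamma_{s+j}\Bigr)\odot g_s.\tag{3}$$
Define
$$
\hat\gamma_t=(1-\beta_1)\sum_{j\ge0}\beta_1^j\gamma_{(t+j)\wedge T},\qquad
z_1=x_1,\quad z_{t+1}=z_t-\hat\gamma_t\odot g_t,\qquad
b_t=2\eta\sum_{s<t}\beta_1^{t-s}\|y_s\|.
$$
The sequences $\hat\gamma_t$ and $z_t$ are not adapted, and we use them only in pathwise inequalities. The sequence $b_t$ is predictable.

**Lemma 2.** *The following hold on every path.*

(a) *$\|x_t-z_t\|\le b_t\le C\eta\sqrt d$ for $t\le T+1$.*

(b) *$\sum_{t\le n}b_t^r\le C\eta^r\sum_{t\le n}\|y_t\|^r$ for $r\in\{1,2\}$ and $n\le T$.*

(c) *$\hat\gamma_{t,i}\le\min\{2,1+C/T\}\gamma_{t,i}$ and $\sum_t|\hat\gamma_{t,i}-\gamma_{t-1,i}|\le C\bar\gamma$.*

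Put $\Psi(r)=\min\{r,\,3+\frac12\log_+r\}$.

**Lemma 3 (Cascade inequalities).**

(a) *If $w_1,\dots,w_k\ge0$, then*
$$\Bigl(\sum_{j=1}^k(1-e^{-w_j})\Bigr)^2\le\sum_{j=1}^k(w_1+\dots+w_j).$$

(b) *Let $a>0$, $w_j\in[0,1]$ and $c_j\ge\max\{a,\,w_1+\dots+w_j-a\}$. If $\sum_jc_j\le u$, then $\sum_jw_j/c_j\le\Psi(u/a^2)$.*

**Lemma 4 (Budget).** *Let $r_t\ge0$ be predictable. Suppose that $\mathbb E[\|\xi_t\|^2\mid\mathscr F_{t-1}]\le\sigma^2$ whenever $r_t>0$. Then, with probability at least $1-e^{-x}$,*
$$\sum_{t\le T}\log\bigl(1+r_t\|\xi_t\|^2/\sigma^2\bigr)\le x+\sum_{t\le T}r_t .$$

**Lemma 5 (Freedman, 1975).** *Suppose that a martingale starts at zero, has increments bounded in absolute value by $R$, and has predictable quadratic variation at most $U$. Then its maximum exceeds $\sqrt{2Ux}+\frac23Rx$ with probability at most $e^{-x}$.*

## Appendix B. Formal Statements and Proofs for Adam

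### B.1 The Explicit Tail Bound

**Proposition 3.** *Fix $\rho\in(0,1/100]$. Let Assumptions 1 and 2 hold, and let Assumption 3 hold except possibly at one deterministic time $t_*$. For $T\ge T_0(\rho)$ and $1\le\ell\le T^\rho$, put*
$$u=\ell+4,\qquad\lambda=\log(e+u\sigma^2/\nu),\qquad\tau_\rho=(1-40\rho)\tau .$$
*Then, with probability at least $1-e^{-\ell}$, we have $V_T\le\eta^2d(\sqrt u+C\lambda)$ and*
$$
\sqrt{W_T}\le\sqrt\Delta+\sqrt\kappa\Bigl(u^{1/4}+\sqrt{u\,\Psi(u/\tau_\rho^2)}+C\sqrt\lambda\Bigr).\tag{4}
$$

*Proof.* Let $q=T^\rho$. In this proof, $o(1)$ refers to $T\to\infty$ and is uniform in $\ell$, $t_*$ and the instance. We discard three events, each of probability at most $e^{-\ell-2}$.

**Step 1 (Stopping).** Let $n=\min\{t\ge1:W_t>q^2\}\wedge T$ and $\mathcal T=\{1,\dots,n\}\setminus\{t_*\}$. The event $\{t\in\mathcal T\}$ belongs to $\mathscr F_{t-1}$. For $t\le n$ we have $W_{t-1}\le q^2$, and hence $\|\nabla_t\|=O(q)$. By Lemma 1(a),
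$$
\mathcal E_n=O(q^2),\qquad
\sum_{t\le n}\sum_i|\gamma_{t,i}-\gamma_{t-1,i}|\nabla_{t,i}^2=o(1),\qquad
\sum_{t\le n}\sum_i\gamma_{t-1,i}\nabla_{t,i}^2=O(q^2).\tag{5}
$$

**Step 2 (Quadratic Variation).** Apply Lemma 4 with $r_t=\mathbf 1_{\{t\in\mathcal T\}}/T$. Outside the first discarded event,
$$\sum_{t\in\mathcal T}c_t^0\le u,\qquad c_t^0:=\log\Bigl(1+\frac{\|\xi_t\|^2}{\sigma^2T}\Bigr).\tag{6}$$

Fix a coordinate $i$ and put $h_*=\log(1+16u\sigma^2/\nu)\le C\lambda$. Three groups of times contribute little to $\sum_{t\le n}y_{t,i}^2$.

- The time $t_*$ contributes at most $1$.
- Times with $h_{t-1,i}\le h_*$ contribute at most $h_*+1$, by Lemma 1(b).
- Times with $|\xi_{t,i}|<|g_{t,i}|/2$ have $|g_{t,i}|\le2|\nabla_{t,i}|$. They contribute at most $4\bar\gamma\mathcal E_n/\eta^2=o(1)$.

At each remaining time, Lemma 1(c) gives
$$c_t^0\ge\log\bigl(1+u\,y_{t,i}^2\,e^{h_{t,i}-h_*}\bigr).$$
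If $y_{t,i}^2\le1/u$, this is at least $uy_{t,i}^2/2$. By (6), these times contribute at most $2$.

List the other remaining times as $t_1<\dots<t_k$, and let $w_j=h_{t_j,i}-h_{t_j-1,i}$. Then
$$c^0_{t_j}\ge h_{t_j,i}-h_*\ge w_1+\dots+w_j.$$
By Lemmas 1(b) and 3(a), these times contribute at most $\sqrt u$. We conclude that
$$
\sum_{t\le n}\|y_t\|^2\le d(\sqrt u+C\lambda),\qquad
\sum_{t\le n}\sum_iy_{t,i}^2\mathbf 1_{\{y_{t,i}^2\le1/u\}}\le Cd\lambda.\tag{7}
$$

**Step 3 (Ordinary Steps).** Put $A=\sqrt T/q^3$. Call $t\in\mathcal T$ *ordinary* if $\|\xi_t\|\le A$, and an *outlier* otherwise. Each outlier has $c^0_t=\Omega(q^{-6})$, so (6) allows only $O(q^7)$ outliers.

At an ordinary time, $\|g_t\|\le2A$ and $\|y_t\|^2=O(q^{-6})\le1/u$. Lemma 2 gives
$$
-\langle\nabla f(z_t),\hat\gamma_t\odot g_t\rangle
\le-\sum_i\gamma_{t-1,i}\nabla_{t,i}^2-\langle\gamma_{t-1}\odot\nabla_t,\xi_t\rangle
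+2L\eta b_t\|y_t\|+O(qA)\|\hat\gamma_t-\gamma_{t-1}\|_1 .\tag{8}
$$
We sum each of the four terms over the ordinary times $t\le k$, uniformly in $k\le n$.

*First term.* By (5), its sum is at most $-\mathcal E_k+o(1)+O(q^7\cdot q^2\bar\gamma)=-\mathcal E_k+o(1)$.

*Second term.* Let $\xi_t'=\xi_t\mathbf 1_{\{\|\xi_t\|\le A\}}$. For $t\ne t_*$, we have $\|\mathbb E[\xi_t'\mid\mathscr F_{t-1}]\|\le\sigma^2/A$. By (5),
$$\sum_{t\le n}\|\gamma_{t-1}\odot\nabla_t\|^2=O(q^2T^{-1/2}).$$
By Cauchy–Schwarz, the conditional means contribute $O(qT^{1/4}/A)=O(q^4T^{-1/4})=o(1)$.

The centered sum over $t\in\mathcal T$ is a martingale. Its increments are $O(\bar\gamma qA)=O(q^{-2})$, and its predictable variation is $O(q^2T^{-1/2})$. Since $\ell\le q$, Lemma 5 bounds its maximum by $o(1)$ outside the second discarded event.

*Third term.* Cauchy–Schwarz, Lemma 2(b) and both parts of (7) bound its sum by $C\kappa(u^{1/4}\sqrt\lambda+\lambda)$.

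*Fourth term.* Lemma 2(c) bounds its sum by $O(qA\bar\gamma)=o(1)$.

Altogether,
$$
-\sum_{t\le k,\ t\text{ ordinary}}\langle\nabla f(z_t),\hat\gamma_t\odot g_t\rangle
\le-\mathcal E_k+C\kappa(u^{1/4}\sqrt\lambda+\lambda).\tag{9}
$$

**Step 4 (Outliers).** The predictable quantity $a_{t,i}=|\nabla_{t,i}|+Lb_t$ bounds $|\partial_if(z_t)|$, and it is $O(q)$ for $t\le n$. Set
$$
r_t=\mathbf 1_{\{t\in\mathcal T\}}\Bigl(\frac1T+\frac1{q^3}\sum_i\gamma_{t-1,i}a_{t,i}^2\Bigr),\qquad
c_t=\log\bigl(1+r_t\|\xi_t\|^2/\sigma^2\bigr).
$$
By (5), (7) and Lemma 2(b), $\sum_tr_t\le2$. Outside the third discarded event, Lemma 4 therefore gives $\sum_tc_t\le u$.

Call $(t,i)$ *significant* if $t$ is an outlier and $a_{t,i}|y_{t,i}|\ge q^{-8}$. The other coordinates of outliers contribute $O(q^7q^{-8})=o(1)$ to the sum of $|\partial_if(z_t)\hat\gamma_{t,i}g_{t,i}|$.

A significant pair has $|y_{t,i}|=\Omega(q^{-9})$, so $|g_{t,i}|=\Omega(q^{-9}\sqrt T)\gg q$. Hence $\|\xi_t\|\ge|g_{t,i}|/2$. Lemma 1(a,c) gives
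$$
\frac{g_{t,i}^2}{T}=\Omega(q^{-18}e^{h_{t,i}}),\qquad
\frac{\gamma_{t-1,i}a_{t,i}^2g_{t,i}^2}{q^3}\ge\frac{\eta^2(a_{t,i}y_{t,i})^2}{2q^3\gamma_{t,i}}=\Omega(q^{-19}\sqrt T).
$$
Since $20\log q=\tau-\tau_\rho\le\tau_\rho$, it follows that
$$c_t\ge\max\{\tau,h_{t,i}\}-20\log q\ge\max\{\tau_\rho,\,h_{t,i}-\tau_\rho\}.$$

Let $p_t$ be the Euclidean norm of the significant coordinates of $y_t$. By Lemma 1(b), we may apply Lemma 3(b) to the significant times of each coordinate, with the values $y_{t,i}^2$ as the weights $w_j$. Cauchy–Schwarz then gives
$$
\sum_{t\in\mathcal T}p_t\le\Bigl(\sum_tc_t\Bigr)^{1/2}\Bigl(\sum_{t:\,p_t>0}\frac{p_t^2}{c_t}\Bigr)^{1/2}\le\sqrt{d\,u\,\Psi(u/\tau_\rho^2)}.\tag{10}
$$
At the exceptional time, set $p_{t_*}=\|y_{t_*}\|\le\sqrt d$.

**Step 5 (Closing the Bound).** Let $\eta'=(1+C/T)\eta$. Smoothness and Lemma 2(c) give
$$f(z_{t+1})\le f(z_t)-\langle\nabla f(z_t),\hat\gamma_t\odot g_t\rangle+\tfrac12L\eta'^2\|y_t\|^2.$$
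Sum this inequality and use (7), (9) and Step 4. For $0\le k\le n$,
$$
f(z_{k+1})-f^*+\mathcal E_k\le G_k:=\Delta+\kappa(u^{1/4}+C\sqrt\lambda)^2+\eta'\sum_{t\le k}p_t\|\nabla f(z_t)\|.
$$
In particular, $\|\nabla f(z_k)\|\le\sqrt{2LG_{k-1}}$ for $k\ge1$. Therefore
$$\sqrt{G_k}-\sqrt{G_{k-1}}\le\eta'\sqrt{L/2}\;p_k.$$

Sum these increments using (10). Replacing $z_{k+1}$ by $x_{k+1}$ adds at most $\sqrt{L/2}\,b_{k+1}\le C\sqrt\kappa$ to the square root of the energy. Thus (4) holds with $W_n$ in place of $W_T$.

The right side of (4) is $O(\sqrt{q\log q})$, which is less than $q$. Hence $n=T$. The bound on $V_T$ now follows from (7). ∎

### B.2 Upper Bounds in Proposition 1 and Theorem 1

As $\ell\to\infty$, we have $u\sim\ell$ and $\lambda=O(\log\ell)$. Also $\Psi(r)\asymp\log(1+r)$. Proposition 3 with $\rho=1/100$ therefore gives the upper bounds in Proposition 1 and in (1).

For (2), compare the terms in (4).

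- In Phase I, $\sqrt{u\Psi(u/\tau_\rho^2)}\le u/\tau_\rho\ll u^{1/4}$.
- In Phase II, the term $u/\tau_\rho$ dominates, and $\rho$ can be taken arbitrarily small.
- In Phase III, the term containing $\Psi$ dominates, and $\Psi(u/\tau_\rho^2)\sim\frac12\log(\ell/\log^2T)$.

Squaring gives the three constants. The bounds pass to $M_T$ and $\mathcal E_T$, since both are at most $W_T$. ∎

### B.3 Proof of Theorem 2(i)

Put $\overline W=\Delta+L\eta^2d\log(e+\sigma^2/\nu)$. Under the hypotheses of Proposition 3,
$$\mathbb P(W_T>C\overline W\ell^2)\le e^{-\ell}\qquad(1\le\ell\le T^{1/100}).$$
Each step of Adam has length $O(1)$, so $W_T=O(T^3)$ on every path. Integrating the tail gives
$$\mathbb EW_T^4\le C\overline W^4\qquad(T\ge T_0).\tag{11}$$

Now let Assumption 3 hold at all times, and fix $s\le T$. Define
$$D_s=1+\frac{\|\xi_s\|^2-\mathbb E[\|\xi_s\|^2\mid\mathscr F_{s-1}]}{\sigma^2}\ \ge\ \frac{\|\xi_s\|^2}{\sigma^2}.$$
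This variable is $\mathscr F_s$-measurable and has conditional mean one given $\mathscr F_{s-1}$. The probability measure $D_s\,d\mathbb P$ therefore agrees with $\mathbb P$ on $\mathscr F_{s-1}$, and it has the same conditional laws after time $s$.

Hence (11) holds under this measure, with $t_*=s$. Writing $S=\sum_{s\le T}\|\xi_s\|^2$, we obtain
$$\mathbb E[W_T^2S]\le\sigma^2\sum_{s\le T}\mathbb E[D_sW_T^2]\le C\sigma^2T\,\overline W^2.\tag{12}$$

By Lemma 1(d),
$$TZ_T\le\mathcal E_T\max_{t,i}\gamma_{t,i}^{-1}\le\frac{W_T}\eta\bigl(\sqrt{2\nu T}+\sqrt S+\sqrt{TZ_T}\bigr).$$
Young's inequality then gives
$$TZ_T\le\frac{2W_T}{\eta}\bigl(\sqrt{2\nu T}+\sqrt S\bigr)+\frac{W_T^2}{\eta^2}.$$
Take $L^2$ norms and use (11) and (12). The last term has norm $O(1)$ and is absorbed for $T\ge T_0$. The quantile bound follows from Markov's inequality. ∎

## Appendix C. Proofs of the Lemmas

**Proof of Lemma 1.** Since $v_{t,i}\ge\beta_2^{t-s}v_{s,i}$, we have $\gamma_{t,i}\le\beta_2^{-(t-s)/2}\gamma_{s,i}$. The convex function $j\mapsto\beta_2^{-j/2}$ equals $1$ at $0$ and is at most $2$ at $T$. This proves the first claim of (a), and taking $s=0$ proves the second. The upward variation of $\gamma_{\cdot,i}$ is then at most $\bar\gamma$, so its downward variation is at most $2\bar\gamma$.

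For (b) and (c), let $\bar v_t=v_{t,i}+\beta_2^t\epsilon^2=\beta_2^t\nu e^{h_{t,i}}$. It satisfies $\bar v_t=\beta_2\bar v_{t-1}+g_{t,i}^2/T$ and $\bar v_t\le(\sqrt{v_{t,i}}+\epsilon)^2$. Hence
$$y_{t,i}^2\le\frac{g_{t,i}^2}{T\bar v_t}=1-\frac{\beta_2\bar v_{t-1}}{\bar v_t},$$
which gives both claims.

Part (d) follows from $Tv_{t,i}=\beta_2^tTv+\sum_{s\le t}\beta_2^{t-s}g_{s,i}^2$. ∎

**Proof of Lemma 2.** By (3),
$$x_t-z_t=\sum_{s<t}\Bigl((1-\beta_1)\sum_{j\ge t-s}\beta_1^j\gamma_{(s+j)\wedge T}\Bigr)\odot g_s.$$
The bracket is at most $2\beta_1^{t-s}\gamma_s$ in each coordinate, and $\|y_s\|\le\sqrt d$. This proves (a). Part (b) is Young's convolution inequality.

For (c), Lemma 1(a) gives
$$\gamma_{(t+j)\wedge T,i}\le\min\{2,1+j/T\}\gamma_{t,i},\qquad\sum_t|\gamma_{(t+j)\wedge T,i}-\gamma_{t-1,i}|\le3(j+1)\bar\gamma.$$
Average both bounds with the weights $(1-\beta_1)\beta_1^j$. ∎

**Proof of Lemma 3.** (a) After reversing the indices, the right side is $U=\sum_jjw_j$. We may assume $U>0$. Let
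$$\varphi(s)=\sup_{w\ge0}(1-e^{-w}-sw).$$
Then $\varphi(s)=1-s+s\log s$ on $(0,1]$, and $\varphi=0$ on $[1,\infty)$. This function is nonincreasing and has integral $1/4$. For every $K>0$,
$$\sum_j(1-e^{-w_j})\le\sum_j\Bigl(\frac{jw_j}K+\varphi\Bigl(\frac jK\Bigr)\Bigr)\le\frac UK+\frac K4 .$$
Take $K=2\sqrt U$.

(b) There are at most $u/a$ indices, and each contributes at most $1/a$. This gives the bound $u/a^2$.

Suppose now that $u\ge a^2$. At most $\sqrt u$ indices have $c_j\ge\sqrt u$, and together they contribute at most $1$. Every other index has $w_1+\dots+w_j\le\sqrt u+a$. These indices contribute at most
$$\int_0^{\sqrt u+a}\frac{dx}{\max\{a,x-a\}}=2+\frac12\log\frac u{a^2}.\qquad∎$$

**Proof of Lemma 4.** The product $\prod_{s\le t}e^{-r_s}(1+r_s\|\xi_s\|^2/\sigma^2)$ is a nonnegative supermartingale that starts at $1$. Apply Markov's inequality at time $T$. ∎

## Appendix D. Proof of Lower Bounds for Adam

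In D.1–D.3, $\ell\to\infty$ with $\ell\le T^{1/100}$.

### D.1 The Hard Noise Family

Choose $k\le\ell$, numbers $\theta_1,\dots,\theta_k\in[1/\ell,1)$, and an integer $N$ with $\lfloor\sqrt T\rfloor\le N\le T/(4k)$. Define
$$
H_j=\sum_{i\le j}\log\frac1{1-\theta_i^2},\qquad B_j=\ell^5\sqrt T\,e^{H_j/2},\qquad A_j=\theta_jB_j .
$$
Then $B_j^2=B_0^2+A_1^2+\dots+A_j^2$ and $A_j\ge\ell^4\sqrt T$.

Let $\xi_t=\zeta_t\mathbf 1$, where the $\zeta_t$ are i.i.d. For each $j$, their law puts mass $\pi_j=\sigma^2/(2dkA_j^2)$ on each of $\pm A_j$. The remaining mass is at zero. Assumption 3 holds, and $\mathbb P(\zeta_t\ne0)=O(\ell^{-8}/T)$.

Let $E$ be the event that exactly $k$ noises are nonzero, and that the $j$th equals $-A_j$ and occurs at a time $t_j\in(2(j-1)N,(2j-1)N]$. Then $\mathbb P(E)\ge\frac12\prod_jN\pi_j$, so
$$\log\frac1{\mathbb P(E)}\le\sum_{j=1}^kH_j+k\log\frac TN+O(k\log\ell).\tag{13}$$

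We start at $x_1=0$ and use objectives of the form $\sum_i\phi(x^{(i)})$, where $x^{(i)}$ is the $i$th coordinate of $x$. All coordinates then coincide, and we write them as scalars.

### D.2 Cascades on a Quadratic

**Lemma 6.** *Let $f(x)=\frac L2\|x\|^2$, and suppose that $\sum_j\theta_j^2\to\infty$. The following hold on $E$.*

(a) *$V_T\ge(1-o(1))\eta^2d\sum_j\theta_j^2$ and $W_T\ge(1-o(1))\kappa\sum_j\theta_j^2$.*

(b) *If $N=\lfloor\sqrt T\rfloor$, then $M_T\ge(1-o(1))\kappa(\sum_j\theta_j)^2$.*

(c) *If $H_k\le\tau$, then $\mathcal E_T$ may replace $W_T$ in (a) and $M_T$ in (b).*

*Proof.* The iterate stays at zero until time $t_1$. For $t\ge t_1$, put $\alpha_t=L\hat\gamma_t$ and $K_t=-\hat\gamma_t\zeta_t\ge0$. Lemma 1(d) gives $\gamma_t,\alpha_t=O(\ell^{-4}T^{-1/2})$. The recursion for $z_t$ reads
$$z_{t+1}=z_t-\alpha_tx_t+K_t=(1-\alpha_t)z_t+\alpha_t(z_t-x_t)+K_t.\tag{14}$$

When $\zeta_t=0$, the point $z_{t+1}$ is a convex combination of $z_t$ and $z_t-x_t=O(1)$. At the other $k$ times, $z$ moves by at most $2\eta$. Hence $|z_t|,|x_t|=O(\ell)$ and $K_t=O(1)$.

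For $t_j\le t<t_{j+1}$, with $t_{k+1}=T+1$, Lemma 1(d) now gives
$$\eta/\gamma_t\le B_j+O(\ell\sqrt T)=(1+o(1))B_j.$$
Since $t_{j+1}-t_j\ge N\to\infty$, it follows that
$$|y_{t_j}|\ge(1-o(1))\theta_j,\qquad K_{t_j}\ge(1-o(1))\eta\theta_j.\tag{15}$$
This proves the bound on $V_T$.

Next, $\sum_t|y_t|\le k+O(\ell^{-3}\sqrt T)$. By Lemma 2(a,b),
$$\omega:=\sum_{t\ge t_1}\alpha_t|z_t-x_t|=O(\ell^{-7}).$$
Induction in (14) shows that $z_t-\alpha_tx_t\ge-\omega$. Squaring (14) therefore gives
$$z_{t+1}^2\ge z_t^2-2\alpha_tx_t^2+K_t^2-2\alpha_t|x_t||z_t-x_t|-2\omega K_t .$$
The last two terms sum to $O(\ell\omega)=o(1)$. Lemma 2(c) gives $dL\sum_t\alpha_tx_t^2\le(1+o(1))\mathcal E_T$. Hence, for every $s\ge t_1$,
$$\frac{dL}2z_{T+1}^2+(1+o(1))\mathcal E_T\ge\frac{dL}2\Bigl(z_s^2+\sum_{t\ge s}K_t^2\Bigr)-o(1).\tag{16}$$
Take $s=t_1$ and use (15) together with $|x_{T+1}-z_{T+1}|=O(1)$. This completes (a).

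If $N=\lfloor\sqrt T\rfloor$, then $\sum_{t_1\le t\le t_k}\alpha_t|x_t|=O(\ell^{-2})$. Thus $z_{t_k+1}\ge(1-o(1))\eta\sum_j\theta_j$. Since $|x_{t_k+1}-z_{t_k+1}|=O(1)$, this proves (b).

If $H_k\le\tau$, then $B_k\le T^{4/5}$, and so $\alpha_t=\Omega(T^{-4/5})$. There is no noise after time $T/2$, so (14) gives $z_{T+1}=o(1)$. Part (c) follows from (16) with $s=t_1$ or $s=t_k+1$. ∎

### D.3 Lower Bounds in Proposition 1 and Theorem 1

Fix a small $\rho>0$. In each construction below, (13) gives $\mathbb P(E)>\delta$ for large $\ell$. A bound that holds on $E$ is then a lower bound on the quantile. At the end we let $\rho\downarrow0$.

**Proposition 1 and Phase I.** Take
$$k=\lfloor2\sqrt{(1-\rho)\ell}\rfloor,\qquad\theta_j^2=\frac j{k+1},\qquad N=\Bigl\lfloor\frac T{4k}\Bigr\rfloor.$$
Then $\sum_j\theta_j^2=k/2$ and
$$\sum_jH_j=\sum_{i=1}^ki\log\frac{k+1}i\sim\frac{k^2}4 .$$
The right side of (13) is $(1-\rho+o(1))\ell$. Lemma 6(a) gives the claims for $V_T$ and $W_T$. In Phase I, $H_k\le k+1\ll\tau$, so Lemma 6(c) gives the claim for $\mathcal E_T$.

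**Phase II.** Take
$$k=\lfloor(1-\rho)\ell/\tau\rfloor,\qquad\theta_j=1-\rho,\qquad N=\lfloor\sqrt T\rfloor.$$
Here $1\ll k\ll\tau$ and $\log\ell\ll\tau$. The right side of (13) is $k\tau+O(k^2+k\log\ell)=(1-\rho+o(1))\ell$. Also $H_k=O(k)\ll\tau$. Lemma 6(b,c) gives the claims.

**Phase III.** Put $\Lambda=\log(\sqrt\ell/\tau)\to\infty$, $R=(1-\rho)\ell/\Lambda$ and $N=\lfloor\sqrt T\rfloor$. Let the $\theta_j$ be the numbers $\sqrt R/i$, with $i$ decreasing from $\lfloor R/\tau\rfloor$ to $\lceil\sqrt\ell\rceil$. They lie in $[1/\ell,\Lambda^{-1/2}]$. Over this range of $i$, we have $\sum1/i\sim\Lambda$ and $\sum_j\theta_j^2\sim R/\sqrt\ell\to\infty$.

The level $H_j$ that corresponds to the index $i$ is at most $(1+o(1))R/i$. Hence $\sum_jH_j\le(1+o(1))R\Lambda$. The other terms in (13) are $O(k\tau)=O(R)=o(\ell)$. Finally,
$$\Bigl(\sum_j\theta_j\Bigr)^2\sim R\Lambda^2\sim(1-\rho)\,\frac\ell2\log\frac\ell{\log^2T}.$$
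Lemma 6(b) completes the proof of (2).

**A staircase for the maximal loss.** We next show that $Q_\delta[M_T]=\Omega(\sqrt\ell)$ throughout the range. Take $k=\lfloor\sqrt\ell\rfloor$, $\theta_j=1/2$ and $N=\lfloor T/\ell^3\rfloor$. The right side of (13) is $(\frac12\log\frac43+o(1))\ell<\ell$.

Let
$$s_0=0,\qquad s_j=s_{j-1}+\frac{\eta A_j}{(A_1^2+\dots+A_j^2)^{1/2}}.$$
The increments lie in $[\eta/2,\eta]$. Choose a nondecreasing $L$-smooth function $\phi$ with $|\phi'|=O(1)$ as follows. It vanishes on $(-\infty,0]$, is constant on each terrace $[s_j-\eta/8,s_j+\eta/8]$, and rises by $L\eta^2/64$ between consecutive terraces. Set $f(x)=\sum_i\phi(x^{(i)})$.

On $E$, for $t_j\le t<t_{j+1}$ and $t\le2kN$, Lemma 1(d) gives
$$\eta/\gamma_t=(1+O(\ell^{-2}))(A_1^2+\dots+A_j^2)^{1/2}.$$
For $t>t_j$, the contribution of the $j$th outlier to $x_t$ in (3) is therefore
$$s_j-s_{j-1}+O\bigl(\ell^{-2}+\beta_1^{\min\{N,\,t-t_j\}}\bigr).$$

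Each true gradient contributes $O(T^{-1/2})$, and it contributes zero if it was evaluated on a terrace. By induction on $t\le2kN$, the iterate lies on the current terrace except during a fixed number of steps after each outlier. Indeed, the induction hypothesis bounds the total contribution of the true gradients by $O(kT^{-1/2})=o(1)$.

The iterate thus reaches the last terrace, and $M_T\ge dkL\eta^2/64$.

**The order law (1).** It suffices to bound $Q_\delta[M_T]$ from below along subsequences on which $\ell/\tau^{4/3}$ and $\ell/\tau^2$ converge in $[0,\infty]$. The staircase covers $\ell=O(\tau^{4/3})$, and Phases II and III were treated above.

The remaining case is $\ell\asymp\tau^2$. Take $\theta_j=1/2$, $N=\lfloor\sqrt T\rfloor$ and $k=\lfloor c\tau\rfloor$. For a small constant $c$, the right side of (13) is less than $\ell$. Lemma 6(b) gives $M_T=\Omega(\tau^2)=\Omega(\ell)$ on $E$. ∎

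### D.4 Proof of Theorem 2(ii)

One outlier will lift all coordinates onto a terrace. The descent from that terrace must then pass through the coordinate with the largest denominator.

**The objective.** Choose a nondecreasing $(L/2)$-smooth function $\phi$ that vanishes on $(-\infty,0]$ and equals $L\eta^2d/128$ on $[\eta\sqrt d/4,\infty)$.

For a small constant $\mu>0$, choose a nonincreasing $(4\mu/\eta)$-smooth function $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le\mu$. We require $\chi=1$ on $(-\infty,0]$ and $\chi'=-\mu$ on $[\eta/4,1/(2\mu)]$. Set
$$f(x)=\Bigl(\Delta+\phi\bigl(\langle\mathbf 1,x\rangle/\sqrt d\bigr)\Bigr)\chi(x^{(1)}),\qquad x_1=0,\qquad D=\Delta+\frac{L\eta^2d}{128}.$$

Fix $\mu\le1/(20\eta)$ small enough that $f$ is $L$-smooth. Then $f\ge0$, $f(0)=\Delta$, $\nabla f(0)=0$, and $\nabla f$ is bounded. On the region
$$\mathcal R=\{x:\ x^{(i)}\ge\eta/4\text{ for all }i,\ \ x^{(1)}\le1/(2\mu)\},$$
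the gradient equals $(-\mu D,0,\dots,0)$.

**The noise.** Put $A=\frac\sigma4\sqrt{T/\delta}$ and $w=(1,d^{-1/2},\dots,d^{-1/2})$. Let the $\xi_t$ be i.i.d., equal to each of $\pm Aw$ with probability $4\delta/T$, and zero otherwise. Since $\|w\|^2\le2$, Assumption 3 holds.

Let $E'$ be the event that the only nonzero noise is $-Aw$, at some time $s\le T/2$. For $T\ge4$ and $\delta\le1/32$,
$$\mathbb P(E')\ge\lfloor T/2\rfloor\frac{4\delta}T(1-8\delta)>\delta.$$

**The trajectory.** Work on $E'$, with $\delta_0$ small. Lemma 1(d) gives $Aw_i/4\le\eta/\gamma_{t,i}\le2Aw_i$ for $t\ge s$. Fix $n_0\ge1$ with $\beta_1^{n_0}\le1/4$. For $t\ge s+n_0$, the terms of (3) contribute as follows.

- The outlier contributes between $3\eta/8$ and $4\eta$ to each coordinate.
- The true gradients before time $s+n_0$ contribute $O(1/A)$ in total.
- Each later gradient evaluated in $\mathcal R$ contributes only to the first coordinate, by an amount in $[0,4\eta\mu D/A]$.

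By induction, $x_t\in\mathcal R$ for $n_1=\lfloor A/(16\eta\mu^2D)\rfloor$ consecutive steps. These steps fit within the horizon because $\delta T\ge1/\delta_0$. Therefore
$$Z_T\ge\frac{n_1\mu^2D^2}{T}\ge\frac{AD}{32\eta T}\ge2^{-14}\frac\sigma{\sqrt{\delta T}}\Bigl(\frac\Delta\eta+L\eta d\Bigr).\qquad∎$$

## Appendix E. Proof of Proposition 2 for SGD

**Upper bound.** Let
$$\Sigma_t=\sum_{s\le t}\|\nabla_s\|^2,\qquad Y_t=\sum_{s\le t}\langle\nabla_s,\xi_s\rangle,\qquad S=\sum_{s\le T}\|\xi_s\|^2.$$
Smoothness and $\gamma\le1/L$ give
$$f(x_{t+1})-f^*+\tfrac\gamma2\Sigma_t\le\Delta+\gamma|Y_t|+\tfrac12L\gamma^2S .$$
Since $f(x_{t+1})-f^*\ge\frac\gamma2\|\nabla_{t+1}\|^2$, it follows that $\Sigma_{t+1}\le2\Delta/\gamma+2|Y_t|+L\gamma S$.

Put $B=4\Delta/\gamma+12L\gamma T\sigma^2/\delta$. Let $n$ be the largest $t\in\{0,\dots,T-1\}$ with $\Sigma_t\le B$. The sequence $\Sigma_t$ is predictable, so $\mathbb EY_n^2\le\sigma^2B$.

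With probability at least $1-\delta$, we have both $|Y_n|\le\sigma\sqrt{2B/\delta}$ and $S\le2T\sigma^2/\delta$. On this event, using $L\gamma T\ge1$,
$$\Sigma_{n+1}\le\frac{2\Delta}\gamma+\frac B2+\frac{4\sigma^2}\delta+\frac{2L\gamma T\sigma^2}\delta\le B.$$
Hence $n=T-1$ and $Z_T\le B/T$.

**Lower bound.** Take $f(x)=\frac L2\|x\|^2$, and note that
$$\sum_{0\le j<T/2}(1-L\gamma)^{2j}\ge\frac1{4L\gamma}.$$
With no noise and $f(x_1)=\Delta$, this gives $Z_T\ge\Delta/(2\gamma T)$.

With $x_1=0$ and the noise of D.4, it gives $Z_T\ge L\gamma A^2/(4T)=L\gamma\sigma^2/(64\delta)$ on $E'$. The larger of these two bounds proves the claim. ∎
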